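# WHAT THE BOOTSTRAP OF THE MEAN REVEALS IN THE INFINITE VARIANCE CASE

Claude

*Autonomous unpublished manuscript*

For a population attracted to a stable law of order $1<\alpha<2$, the naive bootstrap distribution of the mean has a random limit $H$. We ask what can be recovered from $B$ replicates drawn from $H$ when the sample is not available. The best error for $\alpha$ is $(\log B)^{-(1+\alpha)/2+o(1)}$ if both tails are heavy, and $(\log B)^{-(1+2\alpha)/2+o(1)}$ if the left tail is known to be negligible. For fixed $k\ge2$, the best error for the ratio of the $k$th largest observation to the largest is $B^{-1/(2\alpha)+o(1)}$. For $k$ proportional to $\log B/\log\log B$, an error exponentially small in $k$ is attainable exactly when the constant of proportionality is below an explicit threshold. Under a second order Pareto condition, the results carry over to samples of size $n$, provided $B$ is at most a small power of $n$ and the replicates are rounded to multiples of $1/B$.

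*Key words and phrases.* Bootstrap, stable law, Poisson random measure, moment matching, logarithmic potential.

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and order statistics $X_{n1}\le\dots\le X_{nn}$. Suppose that $1-F$ varies regularly with index $-\alpha$, $1<\alpha<2$, and that $F(-x)/(1-F(x))\to c\in[0,\infty)$. Let $\overline Y_n$ be the mean of $n$ draws with replacement from the sample. Athreya [2] proved that the conditional law of
$$T_n=nX_{nn}^{-1}(\overline Y_n-\overline X_n)$$
converges in distribution to a random infinitely divisible law $H$. Its Lévy measure is the limiting point process of the normalized extremes. Knight [12] and Hall [10] explained further how the extremes govern this limit. The usual remedies, such as smaller resamples [1] or a parametric bootstrap [9], return to the data. Beran [5] and Cavaliere, Fanelli and Georgiev [8] use the bootstrap distribution to detect that something has gone wrong.

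An infinitely divisible law determines its Lévy measure. Thus $H$ contains the extremes of the sample, and through them the stable law that the bootstrap failed to estimate. A Monte Carlo run, however, delivers only $B$ draws. How much of this information do they retain? We know of no earlier treatment of the question. We answer it with matching exponents, both for the index of the stable law and for the individual extremes.

The closest statistical results concern estimation of a Lévy measure from an i.i.d. sample, as in Neumann and Reiß [14]. For the index $\alpha$, Belomestny [4] obtained minimax rates over semiparametric classes, none faster than $1/\log B$. The present model is different, since the Lévy measure consists of unit atoms scattered in a Poisson manner. The rate for $\alpha$ turns out to be faster than $1/\log B$, and the large atoms can be found at a polynomial rate. The exponent $1/(2\alpha)$ of that rate reflects interference from the infinitely many small atoms.

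Several ideas are borrowed. Comparison of moments is a standard tool for mixtures (Wu and Yang [16]), and Hundrieser, Manole, Litskevich and Munk [11] use power sums to locate finitely many atoms of equal mass. Our threshold is the analogue of the one found by Kuijlaars [13] for the eigenvalues located by the Lanczos method. The representation of a measure as an integral of arcsine laws comes from the theory of equilibrium measures; see Buyarov and Rakhmanov [7].

Section 2 states three theorems, which are proved in Sections 3–5. Section 6 contains remarks, and three auxiliary results are collected in the Appendix.

## 2. The results

Throughout, $1<\alpha<2$ and $0\le c<\infty$. Let $\lambda=\lambda_{\alpha,c}$ be given by
$$\lambda(x,\infty)=x^{-\alpha},\qquad \lambda(-\infty,-x)=cx^{-\alpha},\qquad x>0,$$
and let $N'$ be a Poisson random measure with mean $\lambda$. Its positive atoms are $\tau_j=\Gamma_j^{-1/\alpha}$ and, if $c>0$, its negative atoms are $-(c/\Gamma_j')^{1/\alpha}$. Here $\{\Gamma_j\}$ and $\{\Gamma_j'\}$ are the arrival times of independent Poisson processes of rate one. Let $N$ be obtained by dividing every atom by $\tau_1$. Its $k$th largest atom
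$$x_k=\tau_k/\tau_1$$
is the limit in distribution of $X_{n(n-k+1)}/X_{nn}$.

For a measure $\nu$ with finite second moment put
$$\psi_\nu(t)=\int(e^{itx}-1-itx)\,\nu(dx),$$
and let $H_\nu$ be the distribution function with characteristic function $e^{\psi_\nu}$. The limit in [2] is $H=H_N$. Given $N$, let the *replicates* $T^{(1)},T^{(2)},\dots$ be i.i.d. with distribution function $H$. An *estimator* is a measurable function of the first $B$ replicates. Limits are taken as $B\to\infty$, and
$$L=\log B,\qquad p=\frac{\log B}{2\log\log B}.\tag{2.1}$$
Thus $p^p=B^{1/2+o(1)}$. Set $\kappa=1$ if $c>0$ and $\kappa=2$ if $c=0$, and put
$$\rho=(1+\kappa\alpha)/2.$$

**THEOREM 1.** (i) *There are estimators $\hat\alpha,\hat c$, whose construction uses only the value of $\kappa$, such that for every $\varepsilon>0$, with probability one,*
$$|\hat\alpha-\alpha|+|\hat c-c|\le L^{-\rho+\varepsilon}\tag{2.2}$$
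*for all large $B$. The probability of (2.2) tends to one uniformly over compact sets of parameters with the given $\kappa$.*

(ii) *Fix $\alpha$, $c$ and $\varepsilon>0$, and let $\tilde\alpha=\alpha+L^{-\rho-\varepsilon}$. The total variation distance between the laws of $(T^{(1)},\dots,T^{(B)})$ under $(\alpha,c)$ and under $(\tilde\alpha,c)$ tends to zero.*

To describe the answer for the $x_k$, let $Z$ have the arcsine law on $[-b,a]$, where $a>0$ and $b\ge0$ are determined by
$$EZ_+^\alpha=1,\qquad EZ_-^\alpha=c.\tag{2.3}$$
The solution exists and is unique, because the ratio of the second expectation to the first increases continuously from $0$ to $\infty$ with $b/a$. Let
$$G(z)=E\log|z-Z|-\log\frac{a+b}{4},\qquad z\in\mathbb C,$$
be the Green function of the complement of $[-b,a]$ (see [15]). It is continuous, vanishes on $[-b,a]$ and is positive elsewhere. For $x\ge a$ it equals $\operatorname{arccosh}\{(2x-a+b)/(a+b)\}$. Define
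$$J(s)=\int_0^1G\big((t/s)^{1/\alpha}\big)\,dt,\qquad s>0.$$
Then $J$ is continuous, $J(s)>0$ exactly when $s<a^{-\alpha}$, and
$$J(s)=\alpha^{-1}\log(1/s)+O(1)\quad\text{as }s\downarrow0.\tag{2.4}$$

**THEOREM 2.** (i) *There are estimators $\hat x_k$, constructed without knowledge of $(\alpha,c)$, such that for every $\varepsilon\in(0,1)$, with probability one, for all large $B$,*
$$|\hat x_k-x_k|\le\exp\{-(1-\varepsilon)pJ(k/p)\}\quad\text{for all }k\le(a^{-\alpha}-\varepsilon)p.$$

(ii) *Let $k=k_B\ge2$ with $k=O(p)$. For every $\varepsilon>0$ and all estimators $x_k^*$, even those using $(\alpha,c)$,*
$$P\big(|x_k^*-x_k|\le\exp\{-(1+\varepsilon)pJ(k/p)-\varepsilon p\}\big)\to0.$$

The properties of $J$ give the following.

**COROLLARY 1.** *For fixed $k\ge2$, the best error for $x_k$ is $B^{-1/(2\alpha)+o(1)}$. If $k/p\to s\in(0,\infty)$, then an error at most $e^{-\eta k}$ for some $\eta>0$ is attainable with probability tending to one if and only if $s<a^{-\alpha}$. In particular the threshold is*
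$$a^{-\alpha}=\frac{\Gamma(\alpha+\frac12)}{\sqrt\pi\,\Gamma(\alpha+1)}\quad\text{if }c=0,\qquad a^{-\alpha}=\frac{\Gamma(\frac{\alpha+1}2)}{2\sqrt\pi\,\Gamma(\frac\alpha2+1)}\quad\text{if }c=1.$$

Finally we return to finite samples. *Rounding* will mean rounding up to a multiple of $1/B$. The estimators in the two parts (i) use only the rounded replicates. Suppose that, after a change of scale, for some $\zeta>0$,
$$1-F(x)=x^{-\alpha}+O(x^{-\alpha-\zeta}),\qquad F(-x)=cx^{-\alpha}+O(x^{-\alpha-\zeta}),\qquad x\ge1.\tag{2.5}$$

**THEOREM 3.** *Under (2.5) there is a $\gamma>0$ with the following property. Let $B=B_n\to\infty$ with $B\le n^\gamma$. Then the sample and $B$ bootstrap replicates of $T_n$ can be coupled with $N,T^{(1)},\dots,T^{(B)}$ so that, with probability tending to one, the two lists of replicates agree after rounding and*
$$\max_{k\le L}|X_{n(n-k+1)}/X_{nn}-x_k|\le B^{-2}.$$
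*For fixed $c$, $\zeta$ and implied constants in (2.5), this is uniform for $\alpha$ in compact subsets of $(1,2)$.*

The error $B^{-2}$ is negligible compared with those in Theorem 2 when $\varepsilon<1$. Under these conditions, therefore, Theorems 1 and 2 apply to the rounded replicates of $T_n$, with $x_k$ replaced by $X_{n(n-k+1)}/X_{nn}$. The upper bounds then hold with probability tending to one.

## 3. Proof of Theorem 1

Let $A\ge2$ be an integer. A counting measure $\nu$ on $[-A,A]\setminus\{0\}$ will be called *$A$-regular*, with parameters $(\alpha,\sigma_+,\sigma_-)$, if
$$1+A^{-1}\le\alpha\le2-A^{-1},\qquad A^{-1}\le\sigma_+\le A,\qquad 0\le\sigma_-\le A,$$
$$|\nu(\pm(x,\infty))-\sigma_\pm x^{-\alpha}|\le Ax^{-\alpha/2}\log(2+1/x),\qquad x>0,\tag{3.1}$$
and, for every $j$, its $j$th and $(j+1)$st largest atoms differ by at least $A^{-1}j^{-4}$. The letter $C$ denotes constants that may depend on $A$ and other fixed quantities, but not on $B$. From (3.1),
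$$\nu(|y|>x)\le Cx^{-\alpha}\quad(x>0),\qquad \int_{|y|\le x}y^2\,\nu(dy)\ge C^{-1}x^{2-\alpha}\quad(0<x\le1).\tag{3.2}$$
In particular $H_\nu$ has a density bounded by $C$.

The Borel–Cantelli lemma gives $\Gamma_{j+1}-\Gamma_j\ge j^{-2}$ for all large $j$. Together with the law of the iterated logarithm, this shows that $N$ is almost surely $A$-regular for some random $A$, with parameters $(\alpha,\Gamma_1,c\Gamma_1)$. Given $\{\Gamma_j\}$ and $\{\Gamma_j'\}$, one $A$ serves for all $(\alpha,c)$ in a compact set.

We now define the estimators. For each $A$ fix a sequence of $A$-regular measures whose distribution functions $H_\nu$ are dense, in the uniform norm, among those of all $A$-regular measures. Let $\hat H$ be the empirical distribution function of the rounded replicates. Take the least $A$ whose sequence contains a $\nu$ with
$$\|H_\nu-\hat H\|_\infty\le LB^{-1/2},$$
and let $\hat N$ be the first such $\nu$. If there is none, let $\hat N$ be some fixed regular measure. When $c=0$ is known, use only measures without negative atoms. Write $(\hat\alpha,\hat\sigma_+,\hat\sigma_-)$ for the parameters of $\hat N$, and put $\hat c=\hat\sigma_-/\hat\sigma_+$.

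Suppose $N$ is $A$-regular. For large $B$, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\|\hat H-H\|_\infty\le\frac12LB^{-1/2}$ outside an event of conditional probability at most $2e^{-L^2/8}$. These probabilities are summable in $B$. Outside that event, $\nu=N$ and $\tilde\nu=\hat N$ satisfy
$$\nu,\tilde\nu\text{ are }A\text{-regular},\qquad\|H_\nu-H_{\tilde\nu}\|_\infty\le2LB^{-1/2}.\tag{3.3}$$
Part (i) is therefore a consequence of Proposition 1 below.

For part (ii), note that multiplying $\lambda$ by a constant only rescales $N'$, so the law of $N$ is unchanged. By Proposition 2 below, the measures $N$ and $\tilde N$ corresponding to $\alpha$ and $\tilde\alpha$ can be coupled so that, with probability tending to one, their power sums of orders $2,\dots,d$ agree, where $d\ge L$. If $A$ is large, both are also $A$-regular with probability close to one. When all this happens, (3.2) and Theorem B of the Appendix bound the distance between the conditional laws of the replicates by
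$$B^{1/2}\sum_{r>d}(Cr^{1/\alpha-1})^r\to0.$$
This proves (ii), subject to the two propositions.

**PROPOSITION 1.** *Assume (3.3), and let $(\alpha,\sigma_\pm)$ and $(\tilde\alpha,\tilde\sigma_\pm)$ be the parameters. Take $\kappa=1$; if neither measure has negative atoms, one may take $\kappa=2$. Then for $B\ge B_0(A,\varepsilon)$,*
$$|\alpha-\tilde\alpha|+|\sigma_+-\tilde\sigma_+|+|\sigma_--\tilde\sigma_-|\le p^{-(1+\kappa\alpha)/2+\varepsilon}.$$

PROOF. We may assume $\alpha\ge\tilde\alpha$, since the larger index gives the stronger bound. Put $\ell=C_1p^{-1/\alpha}$. By (3.2), the constant $C_1\ge1$ can be chosen so that the two measures together have at most $p/16$ atoms $y$ with $|y|>\ell$. Taking products over these atoms, set
$$\Pi(x)=\prod(1-x^2/y^2),\quad I=[-\ell,\ell]\qquad\text{if }\kappa=1,$$
$$\Pi(x)=\prod(1-x/y),\quad I=[0,\ell]\qquad\text{if }\kappa=2.$$
Then $|\Pi|\le1$ on $I$. Fix $\eta\in(0,1/4)$ and let $\delta=\ell p^{-\kappa+\eta}$. On the complex disc $|x|\le5\delta$ we have $\Pi(x)=1+o(1)$.

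Let $\varphi$ be a fixed smooth function supported in $[1,4]$, or, if $\kappa=1$, possibly in $[-4,-1]$. Put
$$\chi(x)=\frac{\varphi(x/\delta)}{x^2\Pi(x)},$$
with $\chi=0$ where the numerator vanishes. The $j$th derivative of $v\mapsto\chi(\ell v^\kappa)$ on $[-1,1]$ is $O(\delta^{-2}p^{j(1-\eta/\kappa)})$. By Jackson's theorem, this function is within $O(\delta^{-2}p^{-j\eta/\kappa})$ of a polynomial of degree at most $p/4$, which can be taken even if $\kappa=2$. Choosing $j$ large, we obtain a polynomial $q_0$ of degree at most $p/4$ with $|\chi-q_0|\le1$ on $I$.

The polynomial $q=x^2\Pi q_0$ has degree at most $p/2$, and
$$|q(x)-\varphi(x/\delta)|\le x^2\tag{3.4}$$
on $I$. This also holds at the atoms outside $I$, where both terms vanish. As $q$ is bounded on $[0,\ell]$, its $r$th coefficient is at most $C^p\ell^{-r}$ in modulus. Theorem A of the Appendix gives
$$\Big|\int q\,d(\tilde\nu-\nu)\Big|\le\sum_{2\le r\le p/2}C^p\,r!\,B^{-1/2+o(1)}=B^{-1/4+o(1)}.$$
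Hence, by (3.4), $\int\varphi(x/\delta)\,d(\tilde\nu-\nu)=O(1)$.

Fix a nonzero smooth $\varphi_0\ge0$ supported in $[1,2]$, and write $K(\alpha)=\alpha\int\varphi_0(x)x^{-\alpha-1}dx$. Take $\varphi(x)=\varphi_0(\pm x)$, integrate by parts and use (3.1). This yields
$$\sigma_\pm K(\alpha)\delta^{-\alpha}-\tilde\sigma_\pm K(\tilde\alpha)\delta^{-\tilde\alpha}=O(\delta^{-\alpha/2}\log p).\tag{3.5}$$
(For $\kappa=2$ the relation with the minus sign is trivial.) The same holds with $2\delta$ in place of $\delta$. Comparing the two relations with the plus sign gives $2^{\alpha-\tilde\alpha}=1+O(\delta^{\alpha/2}\log p)$. Then (3.5) gives $\sigma_\pm-\tilde\sigma_\pm=O(\delta^{\alpha/2}\log^2p)$. Since $\delta^{\alpha/2}=O(p^{-(1+\kappa\alpha)/2+\eta})$, it suffices to take $\eta<\varepsilon$. □

**PROPOSITION 2.** *Let $\tilde\alpha$ be as in Theorem 1(ii), let $d$ be the even integer in $[L,L+2)$, and put $M=\lceil d^{2\rho+\varepsilon}\rceil$. For a Poisson random measure, let $\tau_1$ be the largest atom and $W_r$ the sum of the $r$th powers of the atoms. The laws of $(\tau_1,W_2,\dots,W_d)$ under the means $M\lambda_{\alpha,c}$ and $M\lambda_{\tilde\alpha,c}$ are at total variation distance $o(1)$.*

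PROOF. Write $W_r=W_r'+W_r''$, where the two terms come from $|x|\le1$ and $|x|>1$ respectively. Note that $M(\tilde\alpha-\alpha)^2\to0$. On $|x|>1$ the squared Hellinger distance between the two means is $O(M(\tilde\alpha-\alpha)^2)$. At a cost $o(1)$ in total variation, we may therefore use $M\lambda_{\alpha,c}$ there under both hypotheses.

Fix an integer $r_0$, to be specified below, and consider $W'=(W_2',\dots,W_{r_0}')$. Both means dominate $M$ times Lebesgue measure on $[\frac12,1]$. The contribution of this component to $W'$ is a sum of $M$ i.i.d. vectors with all moments finite. Their law has a nonzero absolutely continuous part, coming from the event that there are exactly $r_0-1$ atoms. For such vectors the central limit theorem holds in total variation (Prohorov's theorem; see [3]).

The rest of $W'$ is independent of this contribution and obeys the ordinary central limit theorem, with the same limit under both hypotheses. Thus $M^{-1/2}(W'-EW')$ converges in total variation to one nondegenerate normal law under both. The two values of $EW'$ differ by $O(M|\tilde\alpha-\alpha|)=o(M^{1/2})$.

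We can therefore couple the two configurations in $[-1,1]$, independently of the atoms outside, so that with probability tending to one the differences $v_r$ between their power sums satisfy
$$v_r=0\quad(r\le r_0),\qquad|v_r|\le M^2\quad(r_0<r\le d).\tag{3.6}$$
Here $v_1=0$ by definition, and the bound follows from $|W_r'|\le W_2'=O_P(M)$. It remains to show that adding a fixed vector $v$ satisfying (3.6) to $(W_1'',\dots,W_d'')$ changes its joint law with $\tau_1$ by $o(1)$, uniformly in $v$.

Put $D=d^{\varepsilon/4}$. Let $j$ range over $\pm1,\dots,\pm d/2$ if $\kappa=1$, and over $1,\dots,d$ if $\kappa=2$. Consider the $d$ disjoint cells
$$\{Du^\kappa:|u-j|\le\tfrac14\}.$$
For large $d$ they lie in $|x|>1$, and each has mean at least
$$C^{-1}MD^{-\alpha}d^{-1-\kappa\alpha}\ge C^{-1}d^{\varepsilon/2}.$$
With probability tending to one, all cells are occupied and $\tau_1$ lies to their right. Select one atom $\xi_j=Du_j^\kappa$ at random from each cell, and condition on all the other atoms. The $\xi_j$ are then independent, with densities proportional to $|x|^{-\alpha-1}$ on their cells.

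Let
$$\Lambda_i(z)=\prod_{j\ne i}\frac{z-\xi_j}{\xi_i-\xi_j}=\sum_{r=1}^d\Lambda_{ir}z^{r-1}.$$
We claim that, for an absolute constant $C_2$,
$$|\Lambda_i(z)|\le d^{C_2}\qquad(|z|\le D).\tag{3.7}$$
If $u_j=j$ for all $j$, then $|\Lambda_i(0)|\le2$. This follows from
$$\prod_{1\le j\le m,\ j\ne i}\frac{j^2}{|j^2-i^2|}=\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le2,\qquad1\le i\le m,$$
after pairing $j$ with $-j$ when $\kappa=1$. Moving the $u_j$ within their cells multiplies the $j$th factor of $|\Lambda_i(0)|$ by at most $\exp\{C/|j|+C/|i-j|\}$. Moving from $0$ to $z$ multiplies it by at most $1+C/|j|$. Summing the harmonic series proves (3.7).

Now move the selected atoms, for $0\le t\le1$, according to
$$\frac{d\xi_i}{dt}=\sum_{r=1}^d\frac{v_r}{r}\Lambda_{ir},$$
where $\Lambda_i$ is formed from the current positions. Since $\sum_i\xi_i^{r-1}\Lambda_i(z)=z^{r-1}$, the derivative of $\sum_i\xi_i^r$ is $v_r$ for $1\le r\le d$. While the atoms remain in their cells, (3.6), (3.7) and Cauchy's estimate bound their speeds by
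$$2M^2d^{C_2}D^{-r_0}.$$
Choose $r_0$ so that this is at most $d^{-3}$ for large $d$.

With probability $1-O(d^{-2})$, no selected atom starts within $d^{-3}$ of an end of its cell. The motion then exists up to time one and adds $v$ to the power sums. It changes the joint density of the $\xi_j$, and the product of their mutual distances, by factors $1+O(d^{-1})$. Theorem C of the Appendix completes the proof. □

## 4. Proof of Theorem 2

Both parts rest on the identity
$$\lambda(\cdot)=\int_0^\infty P(t^{-1/\alpha}Z\in\cdot)\,dt,\tag{4.1}$$
which follows from (2.3) by computing the tails. Put
$$g_\beta(y)=\int_0^\beta G(t^{1/\alpha}y)\,dt,\qquad g=g_1,$$
so that $J(s)=g(s^{-1/\alpha})$.

*Part* (i). Let $\hat x_k$ be the $k$th largest atom of $\hat N$, constructed without assuming $c=0$. Fix an outcome for which $N$ and $\hat N$ satisfy (3.3) for all large $B$. Multiply the atoms of both measures by $\tau_1p^{1/\alpha}$, and call the results the two *configurations*. The $k$th largest atom of the first is $y_k=(p/\Gamma_k)^{1/\alpha}$.

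Proposition 1 gives $(\hat\alpha-\alpha)\log p\to0$ and $\hat\sigma_\pm\to\sigma_\pm$. Hence either configuration has the following properties, for some $\alpha'\to\alpha$, $s_+\to1$, $s_-\to c$ and every fixed $y_0>0$.

(a) For all $y>0$, it has at most $Cpy^{-\alpha'}$ atoms outside $[-y,y]$.

(b) Uniformly for $y\ge y_0$, it has $ps_\pm y^{-\alpha'}+O(p^{1/2}\log p)$ atoms in $\pm(y,\infty)$.

(c) The ratio of any two consecutive atoms in $[y_0,\infty)$ is at least $1+C^{-1}p^{-4}$.

We may assume $\varepsilon<a^{-\alpha}$. Put $y_*=(a^{-\alpha}-\varepsilon/2)^{-1/\alpha}>a$. For large $B$, every $k$ in the stated range has $y_k\ge y_*$.

By Proposition 3 below, each atom in $[y_*,\infty)$ of either configuration has a partner in the other at a relative distance exponentially small in $p$. By (c), partners are unique and occur in the same order. Any atom of the second configuration above the partner of $y_k$ exceeds $y_k$, and so is the partner of some $y_j$ with $j<k$. The partner of $y_k$ is therefore the $k$th largest atom of the second configuration. Since $x_k\le1$, the proposition gives
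$$|\hat x_k-x_k|\le\exp\{-(1-\varepsilon/2)pJ(\Gamma_k/p)\}.$$
By (2.4), continuity of $J$ and $\Gamma_k/k\to1$, we have $J(\Gamma_k/p)/J(k/p)\to1$ uniformly in the stated range. Thus (i) is reduced to the following.

**PROPOSITION 3.** *For all large $B$ and every atom $y\ge y_*$ of either configuration, the other has an atom $y'$ with*
$$|1-y'/y|\le\exp\{-(1-\varepsilon/2)p\,g(y)\}.$$

PROOF. Form the entire function
$$\mathcal E(z)=\prod_y(1-zy)e^{zy}$$
over the first configuration, and likewise $\tilde{\mathcal E}$ over the second. Let
$$u(z)=\int\big(\log|1-zy|+\operatorname{Re}zy\big)\,\lambda(dy).$$
We first show that, for each fixed $R$, uniformly in the indicated ranges,
$$\log|\mathcal E(z)|\le pu(z)+o(p),\qquad|z|\le R,\tag{4.2}$$
$$\log|\mathcal E(z)|\ge pu(z)-o(p)+\log\big(1\wedge\inf_y|1-zy|\big),\qquad0<z\le R,\tag{4.3}$$
and that the same bounds hold for $\tilde{\mathcal E}$.

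Fix $\theta\in(0,\frac12)$, and replace $|1-zy|$ by $|1-zy|\vee\theta$ in the kernel defining $u$. The new kernel is continuous and is $O(y^2\wedge|y|)$, uniformly for $|z|\le R$. By (a) and (b), its sum over the configuration, divided by $p$, converges uniformly to its $\lambda$-integral. That integral exceeds $u(z)$ by
$$\int_0^\theta\lambda\{y:|1-zy|\le v\}\,\frac{dv}v\le C\theta.$$
Letting $\theta\downarrow0$ proves (4.2), and also shows that $u$ is continuous.

For $0<z\le R$ and $v\le\theta$, property (b) allows at most $Cpv+Cp^{1/2}\log p$ atoms with $|1-zy|\le v$. By (c), all except the one nearest to $1/z$ have $|1-zy|\ge p^{-5}$. Apart from that one atom, the replacement increases the sum by at most
$$\int_{p^{-5}}^\theta(Cpv+Cp^{1/2}\log p)\,\frac{dv}v\le C\theta p+o(p).$$
This proves (4.3).

Next fix $\beta\in(0,1)$. With $\mu_r=\int x^r\,d(\hat N-N)$, put
$$Q(z)=\sum_{2\le r\le\beta p}\frac{\mu_r}{r}(\tau_1p^{1/\alpha}z)^r,\qquad\mathcal D=\tilde{\mathcal E}e^Q-\mathcal E.$$
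Expanding $\log(\tilde{\mathcal E}/\mathcal E)$ at the origin shows that $\mathcal D$ vanishes there to order greater than $\beta p$. By Theorem A,
$$\sup_{|z|\le R}|Q(z)|\le B^{-(1-\beta)/2+o(1)}\to0.$$
Consequently $\mathcal D$ also satisfies (4.2).

Let $\Omega$ be the disc $|z|<R$ with the real slits $\{z:1/z\in\beta^{-1/\alpha}[-b,a]\}$ removed. Insert (4.1) into the definition of $u$. The part with $t>\beta$ is harmonic in $\Omega$. For the other part, use
$$E\log|1-zt^{-1/\alpha}Z|=\log|z|+G(t^{1/\alpha}/z)-\alpha^{-1}\log t+\log\frac{a+b}4$$
and the integrability of $t^{-1/\alpha}$ at zero. It follows that $u(z)-g_\beta(1/z)-\beta\log|z|$ extends harmonically to all of $\Omega$. Because of the zero of $\mathcal D$ at the origin,
$$p^{-1}\log|\mathcal D(z)|-u(z)+g_\beta(1/z)\tag{4.4}$$
is subharmonic in $\Omega$, or identically $-\infty$.

On the slits, $g_\beta(1/z)=0$. Given $\eta>0$, choose $R>1/a$ so large that $g_\beta(1/z)\le\eta$ on $|z|=R$; this is possible because $G(0)=0$. By (4.2) and the maximum principle, (4.4) is at most $2\eta$ throughout $\Omega$ for large $B$.

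Now take $z=1/y$, where $y\ge y_*$ is an atom of one configuration. One of $\mathcal E(z),\tilde{\mathcal E}(z)$ vanishes, so the other is at most $2|\mathcal D(z)|$ in modulus. Applying (4.3) to the latter gives
$$1\wedge\inf_{y'}|1-y'/y|\le\exp\{-p(g_\beta(y)-3\eta)\}.$$
On $[y_*,\infty)$, the function $g$ is bounded away from zero and $g-g_\beta\le(1-\beta)G\le C(1-\beta)g$. Taking $\beta$ close to one and $\eta$ small finishes the proof. □

*Part* (ii). Passing to a subsequence, assume $k/p\to s\in[0,\infty)$. By (4.1), the atoms of $N'$ can be written as $t_i^{-1/\alpha}Z_i$, where the $t_i$ form a Poisson process of rate one and the $Z_i$ are independent copies of $Z$. Fix $\beta>\max(1,sa^\alpha)$, and call an atom *marked* if $t_i\le\beta p$. Let $m+1$ be the number of marked atoms, so that $m/p\to\beta$ in probability.

Multiply all atoms by $(\beta p)^{1/\alpha}$. The unmarked atoms are then at most $a$. Given these and $m$, the marked atoms $y_1>\dots>y_{m+1}$ are the ordered values of i.i.d. copies of
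$$Y=U^{-1/\alpha}Z,$$
where $U$ is uniform on $(0,1)$ and independent of $Z$.

The $k$th largest of all the atoms is $(\beta p/\Gamma_k)^{1/\alpha}$. With probability tending to one it exceeds $a$ by a fixed amount, so that the $k$ largest atoms are $y_1,\dots,y_k$. In that case $g(y_k)=J(\Gamma_k/(\beta p))$. We choose $\beta$ so close to $\max(1,sa^\alpha)$ that, with probability tending to one,
$$m\,g(y_k)\le(1+\varepsilon)pJ(k/p)+\varepsilon p/2.\tag{4.5}$$
For $s=0$ this is possible by (2.4). For $s>0$ it is possible because $\beta J(s/\beta)\to J(s)$ as $\beta\downarrow\max(1,sa^\alpha)$.

We record some properties of $Y$. For every interval $I$, $P(Y\in I)\le C|I|^{1/2}$, and $P(|Y|>y)\le Cy^{-\alpha}$. Its density is
$$f(\pm y)=\alpha y^{-\alpha-1}E\big(|Z|^\alpha;\ 0<\pm Z\le y\big),\qquad y>0.\tag{4.6}$$
Also
$$E\log|y-Y|=g(y)+c_0,\qquad c_0=\alpha^{-1}+\log\frac{a+b}4.$$
The fourth central moment of $\log|y-Y|$ is bounded uniformly in real $y$, because
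$$\frac{1\wedge|y-Y|}{2+|Y|}\le\frac{|y-Y|}{1+|y|}\le1+|Y|.$$

Let $\Pi(y)=\prod_{j=2}^{m+1}(y-y_j)$, and fix $\eta=\varepsilon/(12\beta)$. With probability tending to one,
$$m^{-5}\le|y_j|\le m,\qquad|y_i-y_j|\ge m^{-5}\quad(i\ne j),\tag{4.7}$$
$$\big|\log|\Pi'(y_j)|-m(g(y_j)+c_0)\big|\le\eta m\qquad(j\ge2).\tag{4.8}$$
Indeed, (4.7) is a union bound. For (4.8), condition on one of the unordered marked atoms, and apply the fourth moment inequality to the sum of its log distances to the other $m$. A deviation of $\eta m/2$ has probability $O(m^{-2})$, which can be summed over the atoms. By (4.7), omitting $y_1$ changes each sum by only $O(\log m)$.

Put $w_0=e^{m(c_0-2\eta)}$, and assume (4.7) and (4.8). Since $g\ge0$, we have $w_0/|\Pi'(y_j)|\le e^{-\eta m}$. Moreover, $\Pi'=(1+o(1))\Pi'(y_j)$ within distance $2e^{-\eta m}$ of $y_j$. So for $0\le w\le w_0$, the polynomial $\Pi-w$ has real roots $y_j(w)$, $2\le j\le m+1$, with
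$$|y_j(w)-y_j|\le2e^{-\eta m},\qquad y_j'(w)=\frac{1+o(1)}{\Pi'(y_j)}.\tag{4.9}$$
Replace $y_j$ by $y_j(w)$ for $j\ge2$, keep all other atoms, and divide by the largest atom. Call the result $N_w$. If (4.7) or (4.8) fails, put $N_w=N$.

The power sums satisfy
$$\frac d{dw}\sum_jy_j(w)^r=r\sum_j\frac{y_j(w)^{r-1}}{\Pi'(y_j(w))}.\tag{4.10}$$
The last sum is a divided difference. It is zero for $r<m$. For $r\ge m$ it is the sum of the $\binom{r-1}{m-1}$ monomials of degree $r-m$ in the roots. In particular, the first $m$ power sums are translated by $(0,\dots,0,mw)$.

By (4.7), the expectation in (4.6) is at least $m^{-C}$ at each $y_j$. As a function of $y$ it is Hölder continuous of order $\frac12$. The exponentially small displacements (4.9) therefore change $\prod f(y_j)$, and the product of the mutual distances, by factors $1+o(1)$. Apply Theorem C conditionally on $m$, $y_1$ and the unmarked atoms. For any fixed integer $K$, it shows that
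$$\text{each of }N_{w_0/K},N_{2w_0/K},\dots,N_{w_0}\text{ has law within }o(1)\text{ of that of }N\tag{4.11}$$
in total variation.

Suppose in addition that $N$ is $A$-regular. Then $\Gamma_1\le A$, so $y_1\ge m^{1/\alpha}/C$. By (4.10), the $r$th power sums of $N_w$ and $N$ agree for $2\le r<m$, and differ by at most $C^rm^{-m/\alpha}$ for $r\ge m$. Each atom has changed by a factor $1+o(1)$, so (3.2) persists for $N_w$. Theorem B now bounds the distance between the conditional laws of the $B$ replicates by
$$B^{1/2}m^{-m/\alpha}\sum_{r\ge m}(Cr^{1/\alpha-1})^r\le B^{1/2}(C/m)^m=B^{(1-\beta)/2+o(1)}\to0.\tag{4.12}$$
On the other hand, by (4.7)–(4.9), the $k$th largest atoms of the $K$ measures in (4.11) differ pairwise by at least
$$(2mK)^{-1}\exp\{-m(g(y_k)+3\eta)\}.$$
By (4.5), this is eventually more than twice the tolerance in (ii).

Let $\pi(\nu)$ be the probability that $x_k^*$ falls within that tolerance of the $k$th largest atom of $\nu$ when the replicates come from $H_\nu$. The $K$ events of success are disjoint, so (4.12) gives $\sum_{i=1}^K\pi(N_{iw_0/K})\le1+o(1)$ on the event under consideration. Taking expectations and using (4.11),
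$$\limsup E\pi(N)\le K^{-1}+P(N\text{ is not }A\text{-regular}).$$
Let $K$ and $A$ tend to infinity. □

## 5. Proof of Theorem 3

By (2.5) there is a $\zeta'\in(0,1)$ such that, as $u\downarrow0$,
$$F^{-1}(1-u)=u^{-1/\alpha}\big(1+O(u^{\zeta'})\big),\qquad F^{-1}(u)=-u^{-1/\alpha}\big(c^{1/\alpha}+O(u^{\zeta'})\big).$$
Put $K=\lfloor n^{\zeta'/4}\rfloor$. Representing uniform spacings by exponential variables, we may arrange that
$$X_{n(n-j+1)}=F^{-1}(1-\Gamma_j/S),\qquad X_{nj}=F^{-1}(\Gamma_j'/S),\qquad j\le K,$$
where $S/n=1+O_P(n^{-1/2})$. After division by $X_{nn}$, these $2K$ observations are uniformly within $O_P(n^{-\zeta'/2})$ of the corresponding atoms of $N$. (If $c=0$, the lower ones are that close to zero.) This gives the assertion about the ratios for any $\gamma<\zeta'/4$.

Let $N_n$ have atoms $(X_i-\overline X_n)/X_{nn}$. Since $\overline X_n=O_P(1)$, the same approximation holds for its $2K$ extreme atoms. The other observations are $O_P((n/K)^{1/\alpha})$ in modulus, and $E(X_1^2;|X_1|\le y)=O(y^{2-\alpha})$. So the squares of the other atoms of $N_n$ sum to $O_P(K^{1-2/\alpha})$. The same is true of $N$. Hence, for some $\gamma_1>0$ and all real $t$,
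$$|\psi_{N_n}(t)-\psi_N(t)|\le t^2O_P(n^{-\gamma_1}).$$

The conditional characteristic function of $T_n$ is $(1+\psi_{N_n}(t)/n)^n$. It differs from $\exp\psi_{N_n}(t)$ by at most $|\psi_{N_n}(t)|^2/n=t^4O_P(n^{-1})$. Since $H$ has a density bounded by $O_P(1)$, Esseen's smoothing inequality shows that the bootstrap distribution function $H_n$ satisfies
$$\|H_n-H\|_\infty=O_P(n^{-4\gamma})$$
for some $\gamma\in(0,\zeta'/4)$.

There are $O(LB)$ rounding cells in $[-2L,2L]$. Since $\int e^{|x|}dH=O_P(1)$, the mass of $H$ outside this interval is $O_P(B^{-2})$. The two conditional laws of one rounded replicate are thus at total variation distance
$$O_P(LBn^{-4\gamma}+B^{-2})=o_P(1/B).$$
Coupling the replicates one at a time proves the theorem. All the bounds have the stated uniformity. □

## 6. Remarks

The limit law of the normalized sample mean depends on $F$ only through $(\alpha,c)$. By Theorems 1 and 3 it can be consistently estimated, under (2.5), from the output of the inconsistent bootstrap alone. The cost is considerable. As far as the exponent of the rate is concerned, $B$ replicates are worth what $(\log B)^{1+\kappa\alpha}$ upper order statistics would be worth to Hill's estimator.

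That number is much larger than the $a^{-\alpha}p$ observations of Corollary 1. Theorems A and B explain the difference. Roughly speaking, the replicates reveal the first $p$ power sums of the atoms, and polynomials of degree $p$ can count clusters of small atoms that they cannot separate. If $c=0$, the origin is an end point of the interval containing the atoms. Polynomials resolve the relative scale $p^{-2}$ near an end point but only $p^{-1}$ in the interior, which accounts for $\kappa$.

The estimator $\hat N$ establishes what is attainable; no claim is made about computing it. The factors hidden in the $o(1)$ terms of the exponents are not determined here. Nor do we treat finite samples with unrounded replicates, or with $B$ larger than a small power of $n$, where the discreteness of the bootstrap law may supply further information.

## APPENDIX

In Theorems A and B, $\mu_r=\int x^r\,d(\tilde\nu-\nu)$ for $r\ge2$. The first result passes from distribution functions to power sums.

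**THEOREM A.** *Under (3.3), with $\alpha$ the index of $\nu$,*
$$|\mu_r|\le r!\,p^{-r/\alpha}B^{-1/2+o(1)},\qquad r\ge2.$$
*For fixed $A$, the $o(1)$ is uniform in $r$, $\nu$ and $\tilde\nu$.*

PROOF. Both laws satisfy $\int e^{|x|}dH\le C$. Splitting the line at $|x|=L$ gives $\int|H_\nu-H_{\tilde\nu}|\,dx\le CL^2B^{-1/2}$. The characteristic functions therefore differ by at most $C|t|L^2B^{-1/2}$.

Put $R=(p\sqrt{\log p})^{1/\alpha}$, so that $R\le R^\alpha=o(L)$, and let $\Delta=\psi_{\tilde\nu}-\psi_\nu$. By (3.2), $|e^{\psi_\nu}|\ge e^{-CR^\alpha}=B^{-o(1)}$ on $[-R,R]$. Thus $|e^\Delta-1|\le B^{-1/2+o(1)}$ there. As $\Delta$ is continuous and $\Delta(0)=0$, the same bound holds for $|\Delta|$.

The function $\Delta$ is entire, and $|\Delta(z)|\le CR^2e^{AR}=B^{o(1)}$ for $|z|\le R$. Apply the two constants theorem [15] in the upper and lower half discs. From a point with $|z|\le p^{1/\alpha}=o(R)$, the semicircle has harmonic measure $o(1)$. Hence $|\Delta(z)|\le B^{-1/2+o(1)}$ for $|z|\le p^{1/\alpha}$. Since $\Delta^{(r)}(0)=i^r\mu_r$, Cauchy's estimate gives the result. □

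The second result goes in the opposite direction. The convolution inequality for higher order Fisher information used in its proof is taken from Bobkov [6], who builds on an argument of Lions and Toscani.

**THEOREM B.** *Let $\nu$ and $\tilde\nu$ be measures on $[-A,A]\setminus\{0\}$, each satisfying*
$$\int y^2\,\nu(dy)\le A,\qquad V(x):=\int_{|y|\le x}y^2\,\nu(dy)\ge A^{-1}x^{2-\alpha}\quad(0<x\le1).\tag{A.1}$$
*Then the laws of samples of size $B$ from $H_\nu$ and $H_{\tilde\nu}$ are at total variation distance at most*
$$B^{1/2}\sum_{r\ge2}|\mu_r|(Cr^{1/\alpha-1})^r,$$
*where $C$ depends only on $A$ and $\alpha$.*

PROOF. By (A.1), $|e^{\psi_\nu(t)}|\le Ce^{-|t|^\alpha/C}$, so $H_\nu$ has a smooth density $h$. We first prove
$$\int(h^{(r)})^2/h\le(Cr^{1/\alpha})^{2r},\qquad r\ge1,\tag{A.2}$$
with the convention $0/0=0$.

Let $\delta=r^{-1/\alpha}$. Take $\nu_0\le\nu$ with truncated second moment $\min\{V(x),\delta^{2-\alpha}/A\}$. Divide its mass by $r$ and dilate it by the factor $1/\delta$. The resulting measure is supported in $[-1,1]$ and again satisfies (A.1). The corresponding characteristic function and its first two derivatives are bounded by $C(1+t^2)e^{-|t|^\alpha/C}$. By Fourier inversion, the corresponding density $f$ satisfies
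$$\sup_{|y-x|\le1}\big(f(y)+|f''(y)|\big)\le M(x):=C/(1+x^2).$$
Taylor's formula and $f\ge0$ give $|f'(x)|\le f(x)/s+sM(x)$ for $0<s\le1$. Optimizing in $s$ yields $f'^2\le4fM$.

The rescaled density $f_\delta(x)=\delta^{-1}f(x/\delta)$ therefore has $\int f_\delta'^2/f_\delta\le C\delta^{-2}$. Now $h=f_\delta^{*r}*\omega$, where $\omega$ is the law with distribution function $H_{\nu-\nu_0}$, and $h^{(r)}=(f_\delta')^{*r}*\omega$. The Cauchy–Schwarz inequality gives
$$(h^{(r)})^2\le h\cdot\big[(f_\delta'^2/f_\delta)^{*r}*\omega\big],$$
and (A.2) follows.

The measures $\nu_s=(1-s)\nu+s\tilde\nu$, $0\le s\le1$, all satisfy (A.1). Let $h_s$ be the density of $H_{\nu_s}$. Fourier inversion gives
$$\partial_sh_s=\sum_{r\ge2}(-1)^r\mu_rh_s^{(r)}/r!.$$
The interchange is justified because $t^2e^{A|t|-|t|^\alpha/C}$ is integrable when $\alpha>1$. Differentiate $(h_s+\eta)^{1/2}$ in $s$, apply Minkowski's inequality and (A.2), and let $\eta\downarrow0$. This gives
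$$\|h_1^{1/2}-h_0^{1/2}\|_2\le\sum_{r\ge2}|\mu_r|(Cr^{1/\alpha})^r/r!.$$
The total variation distance between the $B$-fold products is at most $B^{1/2}$ times the left side, and $r!\ge(r/e)^r$. □

The last result is the change of variables used in both lower bounds.

**THEOREM C.** *Let $\xi=(\xi_1>\dots>\xi_m)$ be a random vector with density $f$, and fix $v\in\mathbb R^m$ and $\eta\in(0,1)$. Let $\Phi$ be measurable. Suppose that for every $x$ in a Borel set $\mathcal G\subset\{f>0\}$ of strictly decreasing vectors, $\tilde x=\Phi(x)$ is strictly decreasing and*
$$\sum_i\tilde x_i^r=\sum_ix_i^r+v_r\quad(1\le r\le m),\qquad\frac{f(\tilde x)}{f(x)}\prod_{i<j}\frac{x_i-x_j}{\tilde x_i-\tilde x_j}\ge1-\eta.$$
*Then the laws of $\xi$ and $\Phi(\xi)$ are at total variation distance at most $\eta+P(\xi\notin\mathcal G)$.*

PROOF. By Newton's identities, the map from strictly decreasing vectors to their first $m$ power sums is one-to-one. Its Jacobian has modulus $m!\prod_{i<j}(x_i-x_j)$. In these coordinates, $\Phi$ is a translation on $\mathcal G$. For every Borel set $S$, a change of variables therefore gives
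$$P(\xi\in S)\ge(1-\eta)P(\xi\in\mathcal G,\ \Phi(\xi)\in S)\ge P(\Phi(\xi)\in S)-\eta-P(\xi\notin\mathcal G).\qquad\square$$
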